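# The Price of Fairness: Near-Optimal Joint Scheduling of Participants, Local Iterations, and Radio Resources for Every Anonymous Fairness Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fair federated learning (FL) model must serve its worst-off devices, but a scheduler does not know in advance which devices these are. In this paper, the resulting cost in training time is determined for nonnegative smooth convex losses, arbitrary fixed upload times, and devices that can always be selected. Fairness is measured by any monotone symmetric norm of the device losses. An explicit formula gives the worst-case training time of the best randomized schedule, up to polylogarithmic factors, with server computation not charged. The formula depends on the norm only through its values on 0–1 vectors. For a general norm, the result allows an arbitrarily small fixed relative error, and it is tight at every accuracy at which a single device can matter. For every fixed power mean, both restrictions are removed. In particular, with $N$ devices, unit upload times, and condition number $\kappa$, penalizing the coefficient of variation through the root-mean-square loss takes $\tilde\Theta(N+N^{4/5}\kappa^{2/5}+\sqrt{N\kappa})$ uploads.

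**Index Terms**—Federated learning, mobile edge network, fairness, joint scheduling, oracle complexity

## 1 Introduction

In FL over a mobile edge network, a server repeatedly decides which devices participate, how many local iterations they conduct, and how the uplink is shared. Zhang et al. [1] argue that these decisions must be made jointly if the model is to be fair. They measure unfairness by a coefficient of variation (CV) across devices, formulate the minimization of training time, show that their formulation is NP-hard, and design a heuristic.

Two basic questions are left open. First, what is the shortest possible training time? The formulation in [1] rests on a convergence bound for one algorithm, so it does not limit what other algorithms can achieve. Second, how does this time depend on the way fairness is measured? The CV, the Gini coefficient, and the worst decile are all natural choices, and they need not be equally expensive.

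Both questions are studied here for convex training losses. Let $\phi(k)$ be the value of the fairness criterion when $k$ of the $N$ devices have loss one and the others have loss zero. Let $\tau$ be the duration of a local iteration, $c_1\ge\dots\ge c_N$ the upload times, and $\kappa$ the condition number defined in Section 3. Under the conditions of Theorems 1 and 2, the optimal training time is, up to polylogarithmic factors,

$$\mathcal T=\tau\sqrt\kappa+\sqrt\kappa\sum_{s=1}^N c_s\sqrt{\frac{\phi(s)}{s}}+K\sum_{s=1}^Nc_s,\tag{1}$$

where $K$ is the smallest positive integer $k\le N$ with $k^3\ge\kappa\phi(k)$, and $K=N$ if there is none. The first term pays for sequential computation. The second pays for training the devices known to be badly served. The third pays for finding them.

The contributions are as follows.

- The time (1) is proved necessary, up to a factor $O(\log N)$, for every anonymous criterion whenever $\kappa\phi(1)>128$. The bound covers randomized and learned schedulers with any number of local iterations.
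- A scheme called LORIS (**lo**ss-**r**ank **i**mportance **s**cheduling) attains (1), up to polylogarithmic factors, for every anonymous criterion and any fixed relative error.
- For fixed power means, which are the objectives of $q$-fair FL [2], matching bounds are obtained with purely additive error and for all $\kappa\ge1$.

Section 2 reviews earlier work, and Section 3 gives the model. The main theorems and the proof of the lower bound are in Section 4. LORIS is analyzed in Section 5. Section 6 evaluates (1) for common criteria, Section 7 discusses limitations, and Section 8 concludes.

## 2 Related Work

Local iterations are tuned under resource budgets in [3], and they are scheduled together with participants and radio resources in [1]. Fair objectives for FL include power means [2] and worst-case mixtures [4]. These works do not give lower bounds over all schedules.

For the average of $N$ smooth convex losses, $\tilde\Theta(N+\sqrt{N\kappa})$ gradient evaluations are necessary and sufficient [5], [6]. Unequal query costs for the average are studied in [7]. For the maximum loss, Carmon et al. prove the lower bound $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$ [8], and later attain its first term with an additional term of order $\varepsilon^{-2}$ [9]. These two papers are the closest to the present one.

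Criteria between the average and the maximum are studied in distributionally robust optimization. The bounds of [10] are independent of $N$ and assume Lipschitz losses. Those of [11] cover all $f$-divergence balls but do not vary with the divergence. Variance reduction for regularized spectral risks is developed in [12]. These results concern additive error and also control computation, so they are not subsumed by Theorem 2(a). None of them gives matching bounds for each symmetric norm.

Several known techniques are used below.

- The lower bound adapts the hidden chains of [5], [8], [13].
- Function block 1 modifies loopless Katyusha [6], [14].
- Function block 2 is a variant of ball acceleration [8], [15]. It uses the self-bounding property of nonnegative smooth losses [16] to work in larger balls.
- Function block 3 uses the reduction of symmetric norms to top-$k$ sums [17] and the variational formula for such sums [18]. Approximations of symmetric norms with stable gradients appear in [19].

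For the power mean of order $q$ and $\kappa=N$, the exponent of $K$ coincides with that of the iteration count for $\ell_{2q}$ regression in [20].

## 3 System Model

There are $N\ge2$ devices. Device $m$ has a convex loss $f_m:\mathbb R^d\to[0,\infty)$ that is $L$-smooth, i.e., has an $L$-Lipschitz gradient. No similarity among the losses is assumed. Models lie in a known closed convex set $X$ of diameter at most $R$, and $d$ is arbitrary. For a target accuracy $\varepsilon$, let
$$\kappa=LR^2/\varepsilon\ge1.$$

Nonnegativity and smoothness give $\|\nabla f_m\|^2\le2Lf_m$. Hence
$$\big|\sqrt{f_m(x)}-\sqrt{f_m(x')}\big|\le\sqrt{L/2}\,\|x-x'\|,\tag{2}$$
and $f_m(x)\le2f_m(x')+LR^2$ for $x,x'\in X$.

### 3.1 FL Procedure and Training Time

In interval $i$, the server selects participants $\mathcal S_i$ and a number $n_i\ge1$, and broadcasts any information it has. Each participant $m$ conducts $n_i$ local iterations. A local iteration evaluates $f_m$ and $\nabla f_m$ at a point of $X$, which may depend on the broadcast and on the participant's earlier results. The results are then uploaded. A *schedule* is any adaptive, possibly randomized, rule for these choices and for the output.

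Uploads share a pool of resource blocks, so their durations add. Following the time model of [1], the training time is
$$\sum_i\Big(\tau n_i+\sum_{m\in\mathcal S_i}c_m\Big),$$
where $\tau>0$ and $c_1\ge\dots\ge c_N>0$. Broadcasts and server computation are not charged. Write $C_s=c_1+\dots+c_s$. A *sweep* evaluates all losses and gradients at one point and takes time $\tau+C_N$.

### 3.2 Metric of Model Fairness

An *anonymous criterion* is a function $h:[0,\infty)^N\to[0,\infty)$ that is convex, positively homogeneous, nondecreasing, and invariant under permutations, with $h(1,\dots,1)=1$. Write $f=(f_1,\dots,f_N)$ and
$$F(x)=h(f(x)),\qquad F^*=\min_XF.$$

The power mean of order $q\ge1$ is $h(u)=(N^{-1}\sum_mu_m^q)^{1/q}$. For $q=2$ it equals $\operatorname{mean}(u)\sqrt{1+\mathrm{CV}(u)^2}$.

Let $\phi(k)$ be the value of $h$ on a vector with $k$ ones and $N-k$ zeros, and let $\theta_k=\phi(k)/k$. Let $u_{(k)}$ be the $k$-th largest entry of $u$, and $\operatorname{top}_k(u)$ the sum of the $k$ largest. Deleting the other entries and averaging over permutations gives
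$$h(u)\ge\theta_k\operatorname{top}_k(u).\tag{3}$$
The function $\phi$ is nondecreasing. Applying (3) to 0–1 vectors shows that $\theta_k$ is nonincreasing, and $1/N\le\theta_k\le1/k$.

## 4 Theoretical Study of the Joint Scheduling Problem

### 4.1 The Optimal Training Time

**Theorem 1.** *Let $h$ be an anonymous criterion. Suppose that a schedule, within time $T$ and with probability at least $2/3$, achieves one of the following:*

*(a) $F(x)\le\varepsilon$ on every instance with $F^*=0$, where $\kappa\phi(1)>128$;*

*(b) $F(x)\le F^*+\varepsilon$ on every instance with $F^*\le5N^2LR^2$, where $\kappa\ge1$ is arbitrary.*

*Then $T=\Omega(\mathcal T/\log N)$, with an absolute constant.*

Below, "poly" denotes a polynomial with absolute coefficients and degree, and $\ell=\log(2N\kappa(1+F^*/\varepsilon))$.

**Theorem 2.** *Let $\kappa\ge1$. With probability at least $2/3$, and with one local iteration per interval, LORIS achieves:*

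*(a) $F(x)\le\max\{\varepsilon,(1+\delta)F^*\}$ in time $\mathcal T\cdot\mathrm{poly}(\ell,1/\delta)$, for every anonymous criterion and every $\delta\in(0,1]$;*

*(b) $F(x)\le F^*+\varepsilon$ in time $\mathcal T\cdot\mathrm{poly}(\ell,q)$, for the power mean of any order $q\in[1,\infty)$.*

Each part of Theorem 2 is matched by the same part of Theorem 1, whose instances have $\ell=O(\log(N\kappa))$. Theorem 2 is proved in Section 5.

### 4.2 Complexity Analysis

*Proof of Theorem 1:* A chain of hidden directions is distributed among the devices. The criterion determines how long the chain can be, and the upload times determine the cost of finding each link.

**The chain.** Fix $k\ge1$. Let $X$ be the ball of radius $R/2$ about the origin of $(\mathbb R^D)^k$. Draw independent uniform unit vectors $e_1,\dots,e_k$, one in each block. Put
$$a=\frac R{2\sqrt k},\quad\sigma=\frac a{4k},\quad s_0=a,\quad s_j=\langle e_j,x\rangle.$$
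*Link* $j$ is the function $\frac L8(s_{j-1}-s_j-\sigma)_+^2$. A device's loss is the sum of the links it holds. This loss is convex and $L$-smooth, since the Laplacian of a path has norm at most 4. All links vanish at $a\sum_je_j\in X$, so $F^*=0$.

If $s_k<\sigma/2$, then $\sum_j(s_{j-1}-s_j-\sigma)\ge a/2$. By Cauchy–Schwarz,
$$\text{the links sum to at least }\frac{\kappa\varepsilon}{128k^2}.\tag{4}$$

**Links are discovered in order.** Consider an ideal run in which each party has a *level*. The server starts at level zero, and participants start each interval at the server's level. A query at level $j$ is answered using only the device's links of index at most $j+1$. If the device holds link $j+1$, its level then becomes $j+1$. After the uploads, the server takes the largest level. The run is cut off at time $T$.

Fix $i$, the assignment of links, and the coins of the schedule. The queries made at levels below $i$ depend only on $e_1,\dots,e_{i-1}$. The same holds for the output if the final level is below $i$. There are at most $NT/\tau+1$ such points. By Chebyshev's inequality, each has $|s_i|\ge\sigma/2$ with probability at most $R^2/(D\sigma^2)$.

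For large $D$, with probability at least $0.99$, every point chosen at a level $j$ therefore has $|s_i|<\sigma/2$ for all $i>j$. Links of index at least $j+2$ vanish near such a point. On this event the ideal and actual runs coincide, and (4) holds at the output unless level $k$ is reached.

**Local iterations.** Give every link to every device. The level increases by at most $n_i$ in interval $i$. Hence
$$\kappa>128k^2\ \Longrightarrow\ T\ge\tau k.\tag{5}$$

**Uploads.** Fix $s\le N-1$. Give all even links to device $N$. Give each odd link independently to a device $m\le s$, chosen with probability $c_m/C_s$. No device holds consecutive links, so the level increases by at most one per interval.

When the server reaches level $j-1$, with $j$ odd, the ideal history is independent of the holder of link $j$. Condition on all other randomness. Until that holder is selected, the schedule follows a fixed sequence of participant sets. Call link $j$ *cheap* if it is found within less than $C_s/10$ further upload time. This has probability at most $1/10$.

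By Markov's inequality, at least half of the odd links are cheap with probability at most $1/5$. Otherwise, reaching level $k$ takes time at least $kC_s/40$. At most $\min\{k,s+1\}$ devices hold links, so (3) and (4) give
$$\kappa\,\theta_{\min\{k,s+1\}}>128k^2\ \Longrightarrow\ T\ge kC_s/40.\tag{6}$$

**One sweep.** In both cases of the theorem,
$$T=\Omega(\tau+C_N).\tag{7}$$
In case (a), use (5) and (6) with $k=1$ and $s=N-1$, noting that $C_{N-1}\ge C_N/2$.

In case (b), take $X=[-R/2,R/2]$. Choose device $m$ with probability $c_m/C_N$ and give it the loss $\frac L2(x\pm3NR)^2$ with a random sign. All other losses are zero. An output in the wrong closed half of $X$ has error more than $\phi(1)NLR^2\ge\varepsilon$. If $T<\max\{\tau,C_N/4\}$, the device is selected with probability at most $1/4$. The success probability is then at most $5/8$, which proves (7).

**Choice of $k$.** Three choices are made. Whenever one of them gives $k=0$, its conclusion follows from (7).

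1. In (5), take $k=\lfloor\sqrt\kappa/12\rfloor$. This gives $T=\Omega(\tau\sqrt\kappa)$.
2. In (6), take $s=N-1$ and $k=\lfloor(K-1)/12\rfloor$. For $K\ge2$, the definition of $K$ gives $(K-1)^2<\kappa\theta_{K-1}$. Hence $T=\Omega(KC_N)$.
3. In (6), take $k=\lfloor\sqrt{\kappa\theta_s}/17\rfloor$ and use $\theta_{s+1}\ge\theta_s/2$. This gives $T=\Omega(C_s\sqrt{\kappa\theta_s})$ for $s<N$. The case $s=N$ follows from $s=N-1$.

Finally, $c_s\le C_s/s$ implies $\sum_sc_s\sqrt{\theta_s}\le(1+\ln N)\max_sC_s\sqrt{\theta_s}$. □

## 5 LORIS: The Joint Scheduling Scheme

### 5.1 Basic Idea

A sweep ranks the devices by loss, and the device of rank $s$ has weight at most about $\theta_s$ in the objective. By (2), large losses remain stable when the model moves within a ball. Small losses may be reordered, but in a ball of radius about $RK^{-3/2}$ they cannot acquire a weight much above $\theta_K$. One ranking therefore provides valid sampling probabilities throughout that ball, and acceleration requires only about $K$ balls.

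LORIS has three function blocks. The first samples participants within a ball. The second moves the ball and decides when to sweep. The third reduces the criterion to sums that the first two can minimize. Auxiliary symbols are local to each block.

### 5.2 Participant Sampler (Function Block 1)

Let $B\subseteq X$ be compact and convex, with diameter at most $2r$. Let $G=\sum_mG_m$, where each $G_m$ is nonnegative, convex, and $L_m$-smooth on $\mathbb R^d$. Assume that one local iteration of device $m$ determines $G_m$ and $\nabla G_m$ at a point of $B$. Given $y\in B$ and $\mu>0$, put
$$\psi(x)=\tfrac\mu2\|x-y\|^2,\qquad Q=G+\psi,\qquad x^\circ=\arg\min_BQ.$$

**Lemma 1.** *Let $w\in B$, $M\ge\mu$, and $\zeta\in(0,1/2)$. Suppose that $G$ is $M$-smooth on the set of points of $B$ within distance $r\sqrt{\mu/M}$ of $\{x\in B:Q(x)\le15Q(w)\}$. Then, with probability at least $1-\zeta$, a point $\tilde x\in B$ with $Q(\tilde x)-Q(x^\circ)\le\zeta Q(w)$ is found in time*
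$$O\Big(\Big[\tau\sqrt{M/\mu}+\sum_mc_m\big(1+\sqrt{IL_m/\mu}\big)\Big]\log^2\tfrac1\zeta\Big),$$
*where $I=\lfloor\log_2(2\sqrt{M/\mu})\rfloor$.*

*Proof:* Let $a=\frac12\sqrt{\mu/M}$. Let $p_m$ be the smallest power of two that is at least
$$\min\big\{1,\ a\big(2+3\sqrt{IL_m/\mu}\big)\big\}.$$
There are $I$ powers of two in $[2a,1]$. For each such power $p$, the server keeps an anchor $w_p$ and the gradients at $w_p$ of the devices with $p_m=p$. Put $b_p=p/(4I)$ and $b=\sum_pb_p\le1/4$.

After a sweep at $w$, set $x=z=w_p=w$. In each step, every device $m$ is put into $\mathcal S$ independently with probability $p_m$, and
$$\begin{aligned}
s&=(1-a-b)x+az+\textstyle\sum_pb_pw_p,\\
g&=\textstyle\sum_m\nabla G_m(w_{p_m})+\sum_{m\in\mathcal S}\big(\nabla G_m(s)-\nabla G_m(w_{p_m})\big)/p_m,\\
z^+&=\arg\min_{v\in B}\big\{\langle g,v\rangle+\psi(v)+\tfrac\mu{2a}\|v-z\|^2\big\},\\
x^+&=s+a(z^+-z).
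\end{aligned}$$
Each anchor $w_p$ is then replaced by $x$ with probability $p$, in which case its devices upload new gradients. All these points lie in $B$. A step takes expected time at most $2\tau+2\sum_mc_mp_m$.

Write $\Delta(v)=Q(v)-Q(x^\circ)$ and $e=g-\nabla G(s)$. Let $D_m(v)\ge0$ be the difference between $G_m(v)$ and its linearization at $s$, and let $\hat G$ be the linearization of $G$ at $s$. Suppose for now that $G$ is $M$-smooth between $s$ and $x^+$. Convexity gives
$$Q(x^+)\le(1-a-b)Q(x)+\sum_pb_p\Big(Q(w_p)-\sum_mD_m(w_p)\Big)+a(\hat G+\psi)(z^+)+\tfrac\mu8\|z^+-z\|^2.$$
By the optimality of $z^+$ and Young's inequality, the last two terms are at most
$$aQ(x^\circ)+a\langle e,x^\circ-z\rangle+\tfrac{a^2}\mu\|e\|^2+\tfrac\mu2\|z-x^\circ\|^2-\tfrac{(1+a)\mu}2\|z^+-x^\circ\|^2.$$
Here $\mathbb Ee=0$. Since $\|\nabla G_m(v)-\nabla G_m(s)\|^2\le2L_mD_m(v)$,
$$\frac{a^2}\mu\mathbb E\|e\|^2\le\sum_{m:\,p_m<1}\frac{2a^2L_m}{\mu p_m}D_m(w_{p_m})\le\sum_mb_{p_m}D_m(w_{p_m}).$$
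The variance is thus cancelled, leaving
$$\mathbb E\Big[\Delta(x^+)+\tfrac{(1+a)\mu}2\|z^+-x^\circ\|^2\Big]\le(1-a-b)\Delta(x)+\sum_pb_p\Delta(w_p)+\tfrac\mu2\|z-x^\circ\|^2.$$

Let $\gamma_p=(b_p+a/(2I))/p$, so that $b_p\le\gamma_p\le1/(2I)$, and define
$$V=\Delta(x)+\sum_p\gamma_p\Delta(w_p)+\tfrac{(1+a)\mu}2\|z-x^\circ\|^2.$$
After the anchor updates are included, the coefficient of $\Delta(x)$ is $1-a/2$. The coefficient of $\Delta(w_p)$ is $\gamma_p-a/(2I)\le(1-a)\gamma_p$. Hence
$$\mathbb EV^+\le(1-a/2)V.\tag{8}$$

It remains to justify smoothness. The point $\bar x=(1-b)x+\sum_pb_pw_p$ has $\Delta(\bar x)\le V$, and both $s$ and $x^+$ are within $2ar=r\sqrt{\mu/M}$ of it. If $V\le15\Delta(w)$, then $Q(\bar x)\le15Q(w)$, so (8) is valid. Initially $V\le3\Delta(w)$ by strong convexity. The maximal inequality for the stopped supermartingale shows that $V$ ever exceeds $15\Delta(w)$ with probability at most $1/5$.

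After $\lceil(2/a)\ln(30/\zeta)\rceil$ steps, (8) and Markov's inequality give $\Delta(x)\le\zeta\Delta(w)$ with probability at least $7/10$. Abort the run, returning $w$, if it would exceed five times the bound on its expected time. It still succeeds with probability at least $1/2$. Conduct $\lceil\log_2(1/\zeta)\rceil$ independent runs and choose the best output by sweeps. □

### 5.3 Sweep Planner (Function Block 2)

Let $P\ge1$ and $A>0$. A penalty $\Phi(u)=\int_0^u\Phi'$ is called *$(P,A)$-regular* if $\Phi'$ is continuous, nonnegative, and nondecreasing, and
$$\Phi'(cu)\le c^P\Phi'(u)\quad(c\ge1),\qquad\Phi'(A/\phi(k))\le P\theta_k\quad(1\le k\le N).\tag{9}$$
This block minimizes $S(x)=\sum_m\Phi(f_m(x))$.

The first condition in (9) gives $u\Phi'(u)\le2P\Phi(u)$ and $\Phi(cu)\le c^{P+1}\Phi(u)$. It also gives
$$\limsup_{x'\to x}\frac{\|\nabla(\Phi\circ f_m)(x')-\nabla(\Phi\circ f_m)(x)\|}{\|x'-x\|}\le3PL\,\Phi'(f_m(x)).\tag{10}$$
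Indeed, if $f_m(x)>0$, the left side is at most $(L+P\|\nabla f_m(x)\|^2/f_m(x))\Phi'(f_m(x))$. If $f_m(x)=0$, then $\nabla f_m(x)=0$ and it is at most $L\Phi'(0)$. A uniform pointwise bound of this kind on a convex set implies smoothness there with the same constant.

**Lemma 2.** *Let $\Phi$ be $(P,A)$-regular, and let $S(w)\le\Gamma A$ with $\Gamma\ge1$. Let device $m$ have the $s$-th largest loss at $w$. If $P^2L\|x-w\|^2/2\le A/\phi(k)$, then*
$$\Phi'(f_m(x))\le15P\Gamma\,\theta_{\min\{s,k\}}.$$

*Proof:* Let $u=f_m(w)$, so that $s\Phi(u)\le\Gamma A$. If $u\le A/\phi(s)$, then $\Phi'(u)\le P\theta_s$. Otherwise $\Phi'(u)\le2P\Phi(u)/u\le2P\Gamma\theta_s$. By (2),
$$f_m(x)\le(1+1/P)^2\max\{u,A/\phi(k)\}.$$
The claim follows from (9), since $2(1+1/P)^{2P}<15$. □

**Lemma 3.** *Let $\Phi$ be $(P,A)$-regular, let $\varepsilon\le A$ and $\beta\in(0,1/2)$, and let $x\in X$ with $S(x)\le PA$ be given. With probability at least $1-\beta$, an $\varepsilon$-minimizer of $S$ over $X$ is found in time*
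$$\mathcal T\cdot\mathrm{poly}\big(P,\log(N\kappa A/(\varepsilon\beta))\big).$$

*Proof:* Let $x^*$ minimize $S$ over $X$, and put
$$\alpha^{-1}=\big\lceil2+(2P^2\kappa\phi(K))^{1/3}\big\rceil,\qquad r=R\alpha^{3/2}.$$
Then $2P^2Lr^2\le A/\phi(K)$.

Phases are run for $\Delta=PA/2,PA/4,\dots$, ending with the first $\Delta\le\varepsilon$. Thus $\Delta\ge\varepsilon/2$ throughout. A phase reduces $S(x)-S(x^*)$ from at most $2\Delta$ to at most $\Delta$. It sets $\mu=\alpha\Delta/r^2$ and $z=x$, and repeats the following $7/\alpha$ times.

1. Set $y=(1-\alpha)x+\alpha z$, $B=\{v\in X:\|v-y\|\le r\}$, and $w=y$.
2. Sweep at $w$. Set $\Lambda=\max\{1,S(w)/(4PA)\}$ and $G=S/\Lambda$. Use Lemma 1 to find $\tilde x$ that minimizes $Q=G+\frac\mu2\|\cdot-y\|^2$ over $B$ to accuracy $\alpha^3\Delta/128$. Sweep at $\tilde x$.
3. If $\Lambda>1$ and $S(\tilde x)\le S(w)/2$, set $w=\tilde x$ and return to Step 2.
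4. If $S(\tilde x)\le S(x)-\alpha\Delta/4$, set $x=\tilde x$. Otherwise, replace $z$ by the projection of $z+(\tilde x-y)/\alpha$ onto $X$.

Since $S(x)$ never increases, $S(x)\le PA$ throughout.

**Lemma 1 applies.** Let $s(m)$ be the rank of device $m$ at $w$. Lemma 2, with $\Gamma=4P\Lambda$ and $k=K$, bounds $\Phi'\circ f_m$ on $B$ by $\nu_m=60P^2\Lambda\theta_{\min\{s(m),K\}}$. Define
$$G_m(v)=\Lambda^{-1}\int_0^{f_m(v)}\min\{\Phi'(u),\nu_m\}\,du.$$
On $B$, the sum of these convex functions agrees with $S/\Lambda$ in value and gradient. Truncation preserves the first condition in (9). By (10), $G_m$ is therefore globally smooth with constant
$$L_m=180P^3L\,\theta_{\min\{s(m),K\}}.$$

Take $M=\mu+3375P^3L(1+\ln N)$. Since $Q(w)\le5PA$, every point $w'\in B$ with $Q(w')\le15Q(w)$ has $S(w')\le75P\Lambda A$. Also $P^2Lr^2\mu/M\le A$. Apply Lemma 2 at $w'$ with $k=N$, and sum (10) over the devices using $\sum_s\theta_s\le1+\ln N$. This proves the required $M$-smoothness.

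**Progress in a phase.** Assume that all calls to Lemma 1 succeed and that $S(x)-S(x^*)>\Delta$ persists to the end of the phase. Then $x$ is updated fewer than $4/\alpha$ times.

Consider an update of $z$, and put $v=(1-\alpha)x+\alpha x^*$. Convexity gives $S(v)\le S(x)-\alpha\Delta$. If $\Lambda=1$, the failed test in Step 4 gives $G(\tilde x)-G(v)\ge3\alpha\Delta/4$. If $\Lambda>1$, the same bound holds because Step 3 gives $G(\tilde x)>2PA$, whereas $G(v)\le PA$.

By strong convexity, the exact minimizer $x^\circ$ in Step 2 satisfies $\|\tilde x-x^\circ\|\le\alpha r/8$. The quadratic term is $\mu r$-Lipschitz on $B$, so $G(x^\circ)\ge G(\tilde x)-\alpha\Delta/4$. Consequently,
$$G(x^\circ)-G(v)\ge\alpha\Delta/2.$$

By Lagrange duality, $x^\circ$ minimizes $S/\Lambda+\frac{\mu'}2\|\cdot-y\|^2$ over $X$ for some $\mu'\ge\mu$, and either $\mu'=\mu$ or $\|x^\circ-y\|=r$. In both cases, strong convexity gives
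$$\|v-y\|^2-\|v-x^\circ\|^2\ge\|x^\circ-y\|^2+\alpha\Delta/\mu'\ge r^2.$$
Let $z^\circ=z+(x^\circ-y)/\alpha$. Dividing by $\alpha^2$ yields
$$\|z^\circ-x^*\|^2\le\|z-x^*\|^2-\alpha R^2.$$
The point that is actually projected is within $r/8\le\alpha R/8$ of $z^\circ$. Hence $\|z-x^*\|^2$ decreases by at least $\alpha R^2/2$, which can happen at most $2/\alpha$ times. There are thus fewer than $7/\alpha$ updates in total, a contradiction.

**Time.** Note that $f_m(y)\le\max\{4f_m(x),2\kappa A\}$ and $\Phi(A)\le PA/N$. Hence $S(y)\le2(4\kappa)^{P+1}PA$, and Step 3 returns to Step 2 only $O(P\log(2\kappa))$ times. The parameter $\zeta$ of Lemma 1 can be taken inverse polynomial in $P$, $\kappa$, $A/\varepsilon$, and $1/\beta$. This secures both the accuracy in Step 2 and a union bound over all calls.

Now use $L/\mu\le2\kappa\alpha^2$ and the rearrangement inequality. Up to the stated polynomial factor, the total time is
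$$\tau(\alpha^{-1}+\sqrt\kappa)+\alpha^{-1}C_N+\sqrt\kappa\sum_sc_s\sqrt{\theta_{\min\{s,K\}}}.\tag{11}$$
Always $\alpha^{-1}=O(P\sqrt\kappa)$. If $K^3\ge\kappa\phi(K)$, then $\alpha^{-1}=O(PK)$ and $\sqrt{\kappa\theta_K}\le K$, so (11) is $O(P\mathcal T)$. Otherwise $K=N$ and $\kappa>N^3$. Then $\alpha^{-1}=O(P\sqrt{\kappa/N})$, and $\theta_s\ge1/N$ gives the same conclusion. □

### 5.4 Criterion Reducer (Function Block 3)

Lemma 3 will be called with accuracies below $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/D$, with $D\ge1$, multiplies $K$ by at most $\lceil\sqrt D\rceil$, because $\theta_k$ is nonincreasing. It therefore multiplies $\mathcal T$ by at most $2\sqrt D$.

**Lemma 4.** *Let $h$ be an anonymous criterion, $\delta\in(0,1]$, and $x_0\in X$ with $A=F(x_0)>\varepsilon$. A point with $F(x)\le F^*+\delta A/4$ is found by $Z=\mathrm{poly}(\log N,1/\delta)$ sweeps and successful calls to Lemma 3. Each call has $P\le Z$, scale at most $A$, and accuracy in $[\varepsilon/Z,\varepsilon]$.*

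*Proof:* Put $\eta=\delta/48$, and let $x^*$ minimize $F$.

**A few top-$k$ sums.** Let $k_1=1$ and $k_{j+1}=\min\{N,\lceil(1+\eta)k_j\rceil\}$, ending at $k_J=N$. Then $J=O(\eta^{-1}\log N)$. Put $\rho=2J/\eta$ and $v_j(u)=\theta_{k_j}\operatorname{top}_{k_j}(u)$. By (3), $v_j\le h$.

Norm duality and rearrangement give
$$h(u)=\max_\lambda\sum_k(\lambda_k-\lambda_{k+1})\operatorname{top}_k(u),$$
where $\lambda$ ranges over a compact convex set of nonincreasing nonnegative vectors and $\lambda_{N+1}=0$. Round each $k$ in $\operatorname{top}_k$ up to the nearest $k_j$. This increases each term by a factor of at most $1+\eta$ and writes the sum as $\sum_j\omega_jv_j(u)$. Testing on a vector with $k_j$ ones shows that $\omega_j\le1+\eta$. Adding $\eta/J$ to every $\omega_j$ yields a compact convex set $W\subseteq[\eta/J,2]^J$ with
$$h(u)\le\max_{\omega\in W}\langle\omega,v(u)\rangle\le(1+2\eta)h(u).\tag{12}$$

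**Smoothing.** Let $p=\lceil\eta^{-1}\ln(N/\eta)\rceil$ and $\chi(s)=\int_0^s\min\{1,t^p\}\,dt$. Then
$$(s-1)_+\le\chi(s)\le(s-1+\eta)_+ +\eta/N.$$
Define
$$b_j(u,t)=\theta_{k_j}\Big[k_jt+t\sum_m\chi(u_m/t)\Big],\qquad\tilde v_j(u)=\min_{t\ge\underline t_j}b_j(u,t),\qquad\underline t_j=\frac{\eta A}{J\phi(k_j)}.$$
The function $b_j$ is jointly convex and is nondecreasing in $u$. Moreover,
$$v_j(u)\le\tilde v_j(u)\le(1+3\eta)v_j(u)+2\eta A/J.\tag{13}$$
The left inequality follows from $\operatorname{top}_k(u)\le kt+\sum_m(u_m-t)_+$. The right one follows by taking $t=\max\{u_{(k_j)}/(1-\eta),\underline t_j\}$.

Set
$$H(v)=\max_{\omega\in W}\Big\{\langle\omega,v\rangle-\frac A{2\rho}\|\omega\|^2\Big\},\qquad E(x)=H(\tilde v(f(x))).$$
The function $H$ is convex, nondecreasing, and $(\rho/A)$-smooth, and its gradient lies in $W$. The subtracted term is at most $\eta A$. By (12) and (13),
$$F(x)-\eta A\le E(x)\le(1+6\eta)F(x)+4\eta A.$$
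It thus suffices to reach $E(x)\le E(x^*)+\eta A$, which gives $F(x)\le F^*+12\eta A$. A sweep evaluates $E$, and only updates that decrease $E$ are accepted.

**The subproblem.** At the current $x$, put $u=f(x)$ and $\omega=\nabla H(\tilde v(u))$, and let $t_j$ attain $\tilde v_j(u)$. Define
$$\Psi(x')=\sum_j\omega_jb_j(f(x'),t_j).$$
Then $\Psi(x)\le E(x_0)+\eta A\le2A$. The function $\Psi$ is a nonnegative constant plus $\sum_m\Phi\circ f_m$, where
$$\Phi'(s)=\sum_j\omega_j\theta_{k_j}\min\{1,(s/t_j)^p\}.$$

Evaluate this at $s=A/(\rho\phi(k))$. If $k\le k_j$, the $j$-th term is at most $2\theta_k$. If $k>k_j$, then $s\le t_j/2$, and the term is at most $2^{1-p}\le2/N\le2\theta_k$. Thus $\Phi$ is $(P,A/\rho)$-regular with $P=\max\{p,2\rho\}$, and $x$ is a valid starting point for Lemma 3.

**Descent.** Suppose that $E(x)>E(x^*)+\eta A$. Let $u^*=f(x^*)$, and let $t_j^*$ attain $\tilde v_j(u^*)$. Convexity of $H$ gives
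$$\langle\omega,\tilde v(u^*)-\tilde v(u)\rangle\le-\eta A.$$
By (13), $\phi(k_j)t_j^*\le2A$, so $t_j^*\le\rho t_j$. Put
$$\vartheta=\frac\eta{176p^2\rho^2},\qquad t_j^-=\frac{t_j-\vartheta t_j^*}{1-\vartheta}.$$
Then $|t_j^-/t_j-1|\le2\vartheta\rho\le1/(p+1)$.

Optimality of $t_j$ gives $\partial_tb_j(u,t_j)(t_j^*-t_j)\ge0$, and hence $\partial_tb_j(u,t_j)(t_j^--t_j)\le0$. Also $s^2\chi''(s)\le p(p+1)\chi(s)$ almost everywhere, and $\chi(cs)\le c^{p+1}\chi(s)$ for $c\ge1$. These bounds give $\partial_t^2b_j(u,t)\le22p^2\tilde v_j(u)/t_j^2$ between $t_j$ and $t_j^-$. Therefore,
$$b_j(u,t_j^-)\le(1+44p^2\rho^2\vartheta^2)\,\tilde v_j(u).$$
Since $t_j=(1-\vartheta)t_j^-+\vartheta t_j^*$, joint convexity and monotonicity imply
$$\Psi((1-\vartheta)x+\vartheta x^*)\le\Psi(x)-\vartheta\eta A+88p^2\rho^2\vartheta^2A=\Psi(x)-2\xi,$$
where $\xi=\vartheta\eta A/4\le A/\rho$.

Lemma 3, with accuracy $\min\{\xi,\varepsilon\}$, therefore returns $x'$ with $\Psi(x')\le\Psi(x)-\xi$. Let $b'_j=b_j(f(x'),t_j)$. Since $\omega_j\ge\eta/J$, both $b'$ and $\tilde v(u)$ have norm at most $\rho A$. For $s\in[0,1]$,
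$$E(x+s(x'-x))\le H\big((1-s)\tilde v(u)+sb'\big)\le E(x)-s\xi+2\rho^3As^2.$$
The update with $s=\xi/(4\rho^3A)$ decreases $E$ by at least $\xi^2/(8\rho^3A)=A/\mathrm{poly}(\log N,1/\delta)$. Since $-\eta A\le E(x)\le2A$, polynomially many updates suffice. □

*Proof of Theorem 2:* Start at any $x\in X$. At the beginning of each stage, compute $A=F(x)$ by a sweep, and stop if $A\le\varepsilon$.

For (a), apply Lemma 4 to obtain $x'$. If $F(x')\le A/2$, start a new stage at $x'$. Otherwise $F(x')\le F^*+\delta F(x')/2$. Then $F(x')\le(1+\delta)F^*$, and $x'$ is returned.

For (b), take $\Phi(u)=u^q/(NA^{q-1})$. Since $\phi(k)=(k/N)^{1/q}$, this penalty is $(q,A)$-regular, and $S=F^q/A^{q-1}$. Apply Lemma 3 with accuracy $\varepsilon/3$ to obtain $x'$. If $F(x')\le A/(1+1/q)$, start a new stage at $x'$. Otherwise return $x'$, which satisfies
$$F(x')-F^*\le\frac{F(x')^q-(F^*)^q}{F(x')^{q-1}}\le\frac\varepsilon3\Big(1+\frac1q\Big)^{q-1}\le\varepsilon.$$

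Initially $F(x)\le2F^*+\kappa\varepsilon$. Hence there are $O(\log(2\kappa))$ stages in (a) and $O(q\log(2\kappa))$ in (b), and $\log(A/\varepsilon)=O(\ell)$ throughout. Taking $\beta$ small enough for a union bound over all calls completes the proof. □

## 6 Performance Evaluation

The evaluation is analytical. First let $c_m=1$ and $\tau\le1$. Since $1/N\le\theta_s\le1/s$,
$$\mathcal T=\Theta\big(\sqrt{N\kappa}+NK\big).$$
Each upload of LORIS carries one value and one gradient, so this also characterizes the number of first-order oracle calls. Table 1 follows by solving for $K$. The mean and the power means are covered by Theorem 2(b), and the other rows by Theorem 2(a).

**TABLE 1.** Optimal number of uploads, up to polylogarithmic factors, for $\kappa\phi(1)>128$ and fixed $q$ and $\delta$

| Criterion | Order of $\phi(k)$ | Uploads |
|---|---|---|
| Mean | $k/N$ | $\sqrt{N\kappa}$ |
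| Mean $\times\,(1+\text{Gini})$ | $k/N$ | $\sqrt{N\kappa}$ |
| Mean of the worst $\gamma N$ losses | $\min\{1,k/(\gamma N)\}$ | $\sqrt{N\kappa}+\min\{\sqrt{N\kappa/\gamma},\,N\kappa^{1/3}\}$ |
| Mean $\times\sqrt{1+\mathrm{CV}^2}$ ($q=2$) | $\sqrt{k/N}$ | $\sqrt{N\kappa}+N^{4/5}\kappa^{2/5}$ |
| Power mean of order $q$ | $(k/N)^{1/q}$ | $\sqrt{N\kappa}+N^{\frac{3q-2}{3q-1}}\kappa^{\frac q{3q-1}}$ |
| Worst loss | $1$ | $\sqrt{N\kappa}+N\kappa^{1/3}$ |

The Gini criterion equals $N^{-2}\sum_{m,m'}\max\{u_m,u_{m'}\}$, so it is an anonymous criterion. At $\kappa=129N$ it takes $\tilde\Theta(N)$ uploads, whereas the CV criterion takes $\tilde\Theta(N^{6/5})$. Two familiar measures of dispersion thus differ polynomially in cost. The difference is explained by $N\phi(1)$, the largest weight that one device can receive relative to an equal share.

**Corollary 1.** *Let $c_m=1$ and $\tau\le1$. The supremum over $\kappa>128N$ of the ratio between $\mathcal T$ for $h$ and $\mathcal T$ for the mean is $\Omega((N\phi(1))^{1/3})$ and $O((N\phi(1))^{1/2})$.*

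*Proof:* In this range, the mean has $\mathcal T=\Theta(\sqrt{N\kappa})$. The upper bound follows from $K\le1+\sqrt{\kappa\phi(1)}$. At $\kappa=129N$, the definition of $K$ gives $K\ge(N\phi(1))^{1/3}$. □

In the sense of Theorem 2(a), fairness therefore costs only polylogarithmic factors throughout this range exactly when $N\phi(1)$ is polylogarithmic.

The effect of a weak channel is also visible in (1). For $\kappa\phi(1)>128$, the slowest device contributes $\Theta(c_1\sqrt{\kappa\phi(1)})$. This is $c_1\sqrt\kappa\,N^{-1/2}$ for the mean, $c_1\sqrt\kappa\,N^{-1/4}$ for the CV criterion, and $c_1\sqrt\kappa$ for the worst loss.

## 7 Discussion

For a general criterion, Theorem 2(a) gives purely additive error in time $\tilde O(\mathcal T)$ only when $F^*/\varepsilon$ is polylogarithmic. Whether this restriction can be removed for every nonsmooth criterion is not settled here. When $\kappa\phi(1)\le128$ and a relative error is allowed, the upper bound remains valid but is not claimed to be tight.

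Fairness is measured on training losses with equal device weights, whereas [1] measures weighted test accuracies. Devices are assumed to be selectable in every interval. If upload times fluctuate below the values $c_m$, Theorem 2 still holds, but the gain from exploiting good channels is not characterized.

The lower bound uses high-dimensional and dissimilar losses, so local iterations may still help when devices hold similar data. The polynomial factors in Theorem 2 are large and have not been optimized. LORIS is intended to establish the limit, and a practical version would need further work.

## 8 Conclusion

The joint scheduling of participants, local iterations, and radio resources was studied over all randomized schedules for nonnegative smooth convex losses. A single formula was shown to give the optimal training time up to polylogarithmic factors. It holds for every anonymous criterion with a fixed relative error once a single device can matter, and for every fixed power mean with additive error. A criterion affects this time only through the weight $\phi(k)$ that it can place on $k$ devices.
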